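# Asymptotic Theory for Regularized System Identification with Growing Model Order: Gaussian and Non-Gaussian Limits of the Empirical Bayes Hyper-parameter Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based regularization is intended for long impulse response models. However, the known limit distribution of its empirical Bayes (EB) hyper-parameter estimator, due to Ju, Mu, Ljung and Chen, requires the model order $n$ to stay fixed as the sample size $N$ grows. We determine the limit distributions for every sequence $n\to\infty$, including $n>N$. We consider stable rational systems, filtered white noise inputs and exponentially decaying kernels. Let $r$ be the largest pole modulus, and let $\nu+1$ be the largest multiplicity of a pole of that modulus. The fixed-order Gaussian approximation remains valid if and only if $Nn^{2\nu}r^{2n}\to\infty$. For long models, the estimated decay rate fluctuates on the scale $(\log N)^{-2}$ with a non-Gaussian law, which we compute in closed form. For a simple real dominant pole, this law depends on the kernel, the input spectrum, the noise and $N$ only through one phase, and no normalization yields a nondegenerate limit.

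## I. Introduction

Regularized system identification estimates a high order finite impulse response (FIR) model under a penalty that encodes stability and smoothness [2]–[4]. The penalty is defined by a kernel. Its hyper-parameters take over the role of the model order and are most often tuned by the empirical Bayes (EB) method.

The asymptotic theory of this method has been developed for a fixed order. The almost sure limit of the EB hyper-parameter estimator was found in [5], [6]. Ju, Mu, Ljung and Chen [1, Theorem 1] proved asymptotic normality at rate $N^{-1/2}$ and related the limiting covariance to the conditioning of the input. Later work treats Stein's unbiased risk estimator [7] and the excess mean squared error [8], [9], again with fixed order.

For infinite-dimensional models, [10]–[12] confine the marginal likelihood estimator to deterministic sets in order to study the posterior. Recently, [13] proved asymptotic normality at logarithmic rates for the squared exponential kernel, with the unknown function drawn from the prior. To our knowledge, no limit distribution is available when the system is deterministic and the FIR order grows.

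In this paper, we remove the restriction to a fixed order.

1. Theorem 1 gives the exact rates and all subsequential limit distributions, for any $n\to\infty$. Undermodelling is allowed.
2. Corollary 1 extends [1, Theorem 1], with the same centering and covariance formula, to the largest possible range of orders.
3. Theorem 2 gives a closed form of the law for long models. Corollary 2 deduces that, for a simple real dominant pole, the input affects this law only through a phase.

A growing order requires some link between models of different sizes, so our setting is more structured than that of [1]. The system is rational and the input spectrum is positive and analytic. The kernel is an exponentially modulated stationary kernel, in the sense of [14]. This covers the stable spline (SS) and tuned-correlated (TC) kernels. It also covers the diagonal correlated (DC) kernel, unless a single real pole dominates.

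The proofs use the least squares form of the EB cost from [1], [6], the decay of inverse matrices [15], and the calculus of slowly varying Toeplitz matrices [16], [17]. Theorem 2 uses a Szegő function for an annulus, a tool from rational approximation [18]. The versions needed here are proved.

Section II introduces the setting and the problem. Sections III and IV treat the hyper-parameter estimator and the model estimator, respectively. Section V specializes to long models, and Section VI concludes. All proofs are in Appendix A.

## II. Preliminary and Problem Statement

For an even $2\pi$-periodic function $\varphi$, let $\varphi_k=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\omega)e^{-\mathrm ik\omega}d\omega$. We write $j_\pm=\max(\pm j,0)$, and $\|\cdot\|$ is the Euclidean or spectral norm. For tight sequences, $X_N\simeq X_N'$ means that $\mathbb E\varphi(X_N)-\mathbb E\varphi(X'_N)\to0$ for every bounded continuous $\varphi$.

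### A. FIR Model Estimation

The data are generated by
$$y(t)=\sum_{k=1}^{n^\circ}g_ku(t-k)+v(t),\qquad t=1,\dots,N,\tag{1}$$
and an FIR model of order $n=n_N$ is fitted. We require only that
$$n\to\infty,\qquad n\le n^\circ\le\infty .$$
The choice $n^\circ=n$ is the exact FIR setting of [1]. The choice $n^\circ=\infty$ is a fixed system with an infinite impulse response. Let $Y$ and $V$ collect the outputs and the noise. Let $\Phi$ have rows $\phi(t)^T=[u(t-1),\dots,u(t-n)]$, with past inputs known.

**Assumption 1.** The transfer function $\sum_{k\ge1}g_kz^{-k}$ is fixed, real and rational. Its largest pole modulus $r$ lies in $(0,1)$.

Let $\nu+1$ be the largest multiplicity of a pole of modulus $r$. Let $re^{\mathrm i\omega_\ell}$, $\ell=1,\dots,J$, be the distinct poles with this modulus and multiplicity. Partial fractions give
$$g_k=k^\nu r^k(s_k+\delta_k),\qquad s_k=\sum_{\ell=1}^J\rho_\ell e^{\mathrm i\omega_\ell k},\qquad \rho_\ell\neq0.\tag{2}$$
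Here $\delta_k=O(1/k)$, and $\delta_k$ decays exponentially if $\nu=0$.

**Assumption 2.** The input is $u(t)=\sum_{k\ge0}h(k)e(t-k)$, where $h$ decays exponentially and $e$ is i.i.d. with zero mean and finite fourth moment. Its spectrum $f_u$, defined by $(f_u)_k=\mathbb E[u(t)u(t+k)]$, is positive everywhere. The noise $v$ is i.i.d. and independent of $e$, with zero mean and variance $\sigma^2>0$.

### B. The Regularized Least Squares Method

*1) Kernel design.* The hyper-parameter is $\eta=(c,\alpha,\beta)$. It consists of a scale $c$, a decay rate $\alpha$ and a shape $\beta\in\mathbb R^q$, where $q=0$ is allowed.

**Assumption 3.** The kernel matrix is
$$[P(\eta)]_{kl}=c\,\alpha^{(k+l)/2}f_{k-l}(\alpha,\beta),\qquad \eta\in\Omega=[0,N]\times[\alpha_0,\alpha_1]\times\Omega_\beta .$$
Here $0<\alpha_0<r^2<\alpha_1<1$, and $\Omega_\beta$ is compact and convex. The function $f(\omega;\alpha,\beta)$ is even and $2\pi$-periodic in $\omega$. It is positive and jointly real analytic on a neighborhood of $\mathbb R\times[\alpha_0,\alpha_1]\times\Omega_\beta$.

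Define
$$\Psi(\beta)=\sum_{\ell=1}^J\frac{|\rho_\ell|^2}{f(\omega_\ell;r^2,\beta)},\qquad L(\beta)=\frac1{2\pi}\int_{-\pi}^\pi\log f(\omega;r^2,\beta)\,d\omega .$$

**Assumption 4.** If $q\ge1$, then $\log\Psi+L$ has a unique minimizer $\beta^*$ in $\Omega_\beta$. It is an interior point, and the Hessian there is positive definite.

**Remark 1.** Let $K_x(\omega)=(1-x^2)/|1-xe^{\mathrm i\omega}|^2$, whose Fourier coefficients are $x^{|k|}$.

- The TC kernel has $q=0$ and $f=K_{\sqrt\alpha}$.
- The SS kernel with parameter $\alpha^{1/3}$ has $q=0$ and $f=K_x/2-K_{x^3}/6$, where $x=\alpha^{1/6}$. This is positive because $K_{x^3}/K_x\le(1+x+x^2)/(1-x+x^2)<3$.
- The DC kernel has $f=K_\beta$, and $\Psi e^L=\sum_\ell|\rho_\ell|^2(1-2\beta\cos\omega_\ell+\beta^2)$. The minimizer is $\beta^*=\sum_\ell|\rho_\ell|^2\cos\omega_\ell/\sum_\ell|\rho_\ell|^2$. Hence Assumption 4 holds if $J\ge2$ and $\Omega_\beta\subset(-1,1)$ is large enough.

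*2) Hyper-parameter estimation.* Put $Q(\eta)=\Phi P(\eta)\Phi^T+\hat\sigma^2I_N$. The EB estimator $\hat\eta=(\hat c,\hat\alpha,\hat\beta)$ is any measurable global minimizer over $\Omega$ of
$$\mathscr F(\eta)=Y^TQ(\eta)^{-1}Y+\log\det Q(\eta).\tag{3}$$
The regularized least squares (RLS) estimator is $\hat\theta^{\rm R}(\eta)=P(\eta)\Phi^TQ(\eta)^{-1}Y$.

**Assumption 5.** The noise variance estimator satisfies $\hat\sigma^2-\sigma^2=o_p(1/\log N)$.

If $\mathbb Ev(t)^4<\infty$, the residual variance of a least squares (LS) fit of order $\lceil\log^2N\rceil$ has error $O_p(N^{-1/2})$. So does the estimator used in [1], provided that $n=n^\circ\le N/2$ and $\Phi$ has full rank.

### C. Problem Statement

Consider a fixed order, a true parameter $\theta_0$ and $\Sigma=\mathbb E[\phi(t)\phi(t)^T]$. Let $\eta_{\rm b}^*$ minimize $W_{\rm b}=\theta_0^TP^{-1}\theta_0+\log\det P$. Under regularity assumptions on this minimizer, [1, Theorem 1] states that
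$$\sqrt N(\hat\eta-\eta^*_{\rm b})\overset{d}\to\mathcal N(0,V_{\rm b}),\qquad V_{\rm b}=4\sigma^2A_{\rm b}^{-1}B_{\rm b}\Sigma^{-1}B_{\rm b}^TA_{\rm b}^{-1}.\tag{4}$$
Here $A_{\rm b}=\nabla^2W_{\rm b}(\eta_{\rm b}^*)$, and the $i$th row of $B_{\rm b}$ is $\theta_0^T\partial P^{-1}/\partial\eta_i$ at $\eta_{\rm b}^*$.

The proof treats $\hat\sigma^2(\Phi^T\Phi)^{-1}$ as a small perturbation of $P$. For a decaying kernel, the smallest eigenvalue of $P$ is exponentially small in $n$, so this step already fails for orders of size $\log N$. We ask for which orders (4) survives, and what replaces it for the others.

### D. Some Preliminary Results

Define the effective order $m$ and the noise-to-signal ratio at lag $m$ by
$$m=\max\{k\le n:\ Nk^{2\nu}r^{2k}\ge1\},\qquad \epsilon_N=\frac1{\sqrt N\,m^\nu r^m}\in(0,1].\tag{5}$$
Then $m\to\infty$ and $m=O(\log N)$. Whenever $m<n$, we have $\epsilon_N>r$ and $m\sim\log N/\log r^{-2}$. It follows that
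$$Nn^{2\nu}r^{2n}\to\infty\iff\epsilon_N\to0,\qquad Nn^{2\nu}r^{2n}\to0\iff n-m\to\infty.\tag{6}$$

Lemma 1 below shows that the lags beyond
$$\bar n=\min\{n,\lceil10\log N/\log\alpha_1^{-1}\rceil\}$$
are negligible. For large $N$, we have $m\le\bar n=O(m)$. Also, $\bar n-m$ and $n-m$ have the same limit along any subsequence on which one of them has a limit.

From now on, $\Sigma$, the LS estimator $\hat\theta^{\rm LS}$ and the following quantities are formed with the first $\bar n$ regressors:
$$\theta_0=\Sigma^{-1}\mathbb E[\phi(t)y(t)],\quad R=\sigma^2\Sigma^{-1},\quad \hat R=\hat\sigma^2N(\Phi^T\Phi)^{-1},\quad \hat\xi=\sqrt N(\hat\theta^{\rm LS}-\theta_0).$$
If $\bar n=n^\circ$, then $\theta_0$ is the true FIR parameter.

We call a subsequence *regular* if, along it,
$$\epsilon_N\to\varepsilon,\qquad n-m\to d\in\{0,1,\dots,\infty\},\qquad \frac{[\theta_0]_{m+j}}{m^\nu r^{m-j_-}}\to\mu_j\quad(j\in\mathbb I),$$
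where $\mathbb I=\{j\in\mathbb Z:j\le d\}$. The last ratios are bounded, by (2) and part 2 of Lemma 1. Hence every subsequence contains a regular one.

For a regular subsequence, let $\mathcal R$ be $\sigma^2$ times the inverse of $[(f_u)_{j-l}]_{j,l\in\mathbb I}$ on $\ell^2(\mathbb I)$. Let $\xi=(\xi_j)_{j\in\mathbb I}$ be a centered Gaussian sequence with covariance $\mathcal R$.

**Lemma 1.** Under Assumptions 1–5, the following statements hold.

1. Setting the entries of $P$ outside its leading $\bar n\times\bar n$ block to zero changes $\mathscr F$ by $O_p(N^{-2})$ and $\hat\theta^{\rm R}$ by $O_p(N^{-1})$, uniformly on $\Omega$.
2. $\sum_{k\le\bar n}|[\theta_0]_k-g_k|=O(\bar n^\nu r^{\bar n})$.
3. $\|\hat R-R\|=o_p(1/m)$, and $\|\hat\xi-\xi^\circ\|=o_p(1)$ for a centered vector $\xi^\circ$ with covariance $R$. Along a regular subsequence, the finite-dimensional distributions of $(\hat\xi_{m+j})_{j\in\mathbb I}$ converge to those of $\xi$.

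## III. Convergence in Distribution of the EB Hyper-parameter Estimator

We center $\hat\eta$ at a minimizer $\eta_N=(c_N,\alpha_N,\beta_N)$ over $\Omega$ of the deterministic cost
$$\theta_0^T\bar S^{-1}\theta_0+\frac1N{\rm Tr}(\bar S^{-1}R)+\log\det\bar S,\qquad \bar S=P(\eta)+\frac RN,\tag{7}$$
where all matrices have order $\bar n$. Setting $R=0$ in (7) gives $W_{\rm b}$.

The appropriate local coordinates are $\lambda=(a,b,\beta)$, where
$$c=m^{2\nu}e^a,\qquad\alpha=r^2e^{b/m}.\tag{8}$$
In these coordinates, the limiting cost is
$$W(\lambda)=e^{-a}G(b)\Psi(\beta)+a+\frac b2+L(\beta),\qquad G(b)=\int_0^1x^{2\nu}e^{-bx}dx.\tag{9}$$
With $a'=a-\log G-\log\Psi$, it splits as
$$W=(e^{-a'}+a')+(\log G(b)+b/2)+(\log\Psi(\beta)+L(\beta)).$$
The middle term has a positive second derivative, and its first derivative runs from $-1/2$ to $1/2$. Therefore $W$ has a unique minimizer $\lambda^*=(a^*,b^*,\beta^*)$, and $A=\nabla^2W(\lambda^*)\succ0$. Put $\varkappa=(\log G)''(b^*)$. If $\nu=0$, then $b^*=0$ and $\varkappa=1/12$.

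Let $\bar f=e^{a^*+b^*}f(\cdot\,;r^2,\beta^*)$. For a regular subsequence, define the following matrices indexed by $\mathbb I$:
$$\mathcal E={\rm diag}(r^{j_-}),\qquad \mathcal P=[r^{j_++l_+}\bar f_{j-l}],\qquad\mathcal S=\mathcal P+\varepsilon^2\mathcal E\mathcal R\mathcal E .$$
Let $\mathcal P_1=\mathcal P_2=\mathcal P$. For $i=1,\dots,q$, obtain $\mathcal P_{2+i}$ from $\mathcal P$ by replacing $f$ with $\partial f/\partial\beta_i$. With $\mathcal M_i=\mathcal S^{-1}\mathcal P_i\mathcal S^{-1}$, define $Z\in\mathbb R^{q+2}$ by
$$Z_i=2\mu^T\mathcal M_i\mathcal E\xi+\varepsilon\left[\xi^T\mathcal E\mathcal M_i\mathcal E\xi-{\rm Tr}(\mathcal E\mathcal M_i\mathcal E\mathcal R)\right].\tag{10}$$
The proof shows that $\mathcal S$ is invertible and that these series converge absolutely almost surely. Finally, put
$$D_N=\frac m{\epsilon_N}\,{\rm diag}\Big(\frac1{c_N},\ \frac m{\alpha_N},\ I_q\Big).$$

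**Theorem 1.** Suppose that Assumptions 1–5 hold and that $n\to\infty$.

1. For large $N$, the minimizer $\eta_N$ is unique, and its coordinates (8) satisfy $\lambda_N=\lambda^*+O(1/m)$.
2. The sequence $D_N(\hat\eta-\eta_N)$ is tight. Along every regular subsequence,
$$D_N(\hat\eta-\eta_N)\overset d\to A^{-1}Z,\qquad\text{and in particular}\qquad\frac{m^2}{\epsilon_N}\Big(\frac{\hat\alpha}{\alpha_N}-1\Big)\overset d\to\frac{Z_1}{2\varkappa}.\tag{11}$$
3. $Z_1$ has zero mean and positive variance. If $\varepsilon=0$, then $Z$ is Gaussian. If $\varepsilon>0$, then $\mathbb EZ_1^3>0$, so $Z_1$ is not Gaussian.

**Remark 2.** The exact scale of $\hat\alpha-\alpha_N$ is $N^{-1/2}n^{-\nu-2}r^{-n}$ as long as $m=n$. For all larger orders it is $(\log N)^{-2}$. Only the lags within a bounded distance of $m$ contribute to the limit. There, a change of $a$ and a change of $b$ have the same effect on the kernel, which explains why $Z_1=Z_2$.

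The next result gives the exact range of validity of (4).

**Corollary 1.** Suppose that Assumptions 1–5 hold and that $n\to\infty$.

1. Let $Nn^{2\nu}r^{2n}\to\infty$. For large $N$, $W_{\rm b}$ has a unique minimizer $\eta^*_{\rm b}$ in $\Omega\cap\{c>0\}$. It is an interior point, and $A_{\rm b}\succ0$. With $V_{\rm b}$ given by (4) at order $n$,
$$D_N(\hat\eta-\eta^*_{\rm b})\simeq\mathcal N\Big(0,\frac{D_NV_{\rm b}D_N}N\Big),\qquad\frac{\sqrt N(\hat\alpha-\alpha^*_{\rm b})}{\sqrt{[V_{\rm b}]_{22}}}\overset d\to\mathcal N(0,1).$$
2. Otherwise, no deterministic centering and scaling makes $\hat\alpha$ converge in distribution to $\mathcal N(0,1)$.

## IV. Asymptotic Distribution of the RLS Estimator with EB Hyper-parameter Estimator

For a fixed order, the RLS and LS estimators share their first order limit [1, Proposition 2]. A third order expansion is needed to see the effect of regularization on both the mean and the covariance [1, Theorem 3]. Beyond the threshold of Corollary 1, both effects appear at first order.

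**Proposition 1.** Under Assumptions 1–5, along a regular subsequence and in the sense of finite-dimensional distributions,
$$\big(\sqrt N[\hat\theta^{\rm R}(\hat\eta)-\theta_0]_{m+j}\big)_{j\in\mathbb I}\overset d\to\xi-\varepsilon\mathcal R\mathcal E\mathcal S^{-1}(\mu+\varepsilon\mathcal E\xi).\tag{12}$$
If $\varepsilon=0$, this is the LS limit $\xi$. If $\varepsilon>0$, its mean is nonzero, and its covariance is $\preceq\mathcal R$ and differs from $\mathcal R$.

## V. A Special Case: Long Models

Now let $Nn^{2\nu}r^{2n}\to0$, so that the model extends past the lag at which the impulse response falls below the noise level. This holds whenever $n/\log N\to\infty$. In this case, the kernel and the noise covariance in (10) can be diagonalized simultaneously and explicitly.

Define
$$\chi(z)=\frac1\sigma\exp\Big\{\frac{(\log f_u)_0}2+\sum_{k\ne0}\frac{(\log f_u)_k+r^k(\log\bar f)_k}{1-r^{2k}}\,z^k\Big\},\qquad\tau_*=\frac{e^{(\log f_u)_0+(\log\bar f)_0}}{\sigma^2}.\tag{13}$$
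For $k\in\mathbb Z$, let $\zeta_k$ be i.i.d. $\mathcal N(0,1)$, and put
$$p_k=\tau_*Nm^{2\nu}r^{2k},\qquad\bar s_k=\tau_*^{-1/2}\sum_{\ell=1}^J\rho_\ell\,\chi(re^{\mathrm i\omega_\ell})\,e^{\mathrm i\omega_\ell k}\in\mathbb R.$$

**Theorem 2.** Under Assumptions 1–5, if $Nn^{2\nu}r^{2n}\to0$, then
$$m^2\Big(\frac{\hat\alpha}{\alpha_N}-1\Big)\simeq\frac1{2\varkappa}\sum_{k\in\mathbb Z}\frac{p_k}{(1+p_k)^2}\left(\zeta_k^2-1+2\sqrt{p_k}\,\bar s_k\zeta_k\right).\tag{14}$$

For a simple real dominant pole, the law simplifies further. For $\tau>0$, define
$$X(\tau)=\sum_{k\in\mathbb Z}\frac{\tau r^{2k}}{(1+\tau r^{2k})^2}\left(\zeta_k^2-1+2\sqrt\tau\,r^k\zeta_k\right).$$
Its law depends only on $r$ and on the phase $\log\tau$ modulo $\log r^{-2}$.

**Corollary 2.** In the setting of Theorem 2, let $J=1$, $\nu=0$ and $q=0$. The last condition covers the TC and SS kernels. Then $\alpha_N=r^2+O(m^{-2})$ and
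$$\Big(m\Big(\frac{\hat c}{c_N}-1\Big),\ m^2\Big(\frac{\hat\alpha}{\alpha_N}-1\Big)\Big)\simeq(-2,\ 6)\,X(\tau_*N).\tag{15}$$
Moreover, no deterministic centering and scaling makes $\hat\alpha$ converge to a nondegenerate distribution.

**Remark 3.** For a fixed order, ill-conditioning of $\Sigma$ can make the limiting variance arbitrarily large [1, Proposition 1]. In (15), the input, the kernel and the noise only shift the phase. The variance of $6X(\tau)$ is therefore bounded in terms of $r$ alone. Its average over the phase is
$$\frac{36}{\log r^{-2}}\int_0^\infty\frac{p(2+4p)}{(1+p)^4}\,dp=\frac{60}{\log r^{-2}}.$$
This statement concerns each fixed input as $N\to\infty$. The input may still affect the speed of convergence and the $O(m^{-2})$ term of $\alpha_N$.

## VI. Conclusion

For rational systems and exponentially decaying kernels, we have obtained the limit distributions of the EB hyper-parameter estimator at every growing model order. The Gaussian law of [1] holds exactly when $Nn^{2\nu}r^{2n}\to\infty$, that is, when the end of the model stays well above the noise level. For longer models, the rates are logarithmic, the law is skewed, and it can oscillate with $\log N$.

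The analysis does not cover non-decaying kernels such as the ridge kernel, or input spectra with zeros. It also leaves open the DC kernel with a single real dominant pole, for which the shape criterion has no minimizer in $(-1,1)$.

## Appendix A

Throughout, $C,\kappa>0$ and $\gamma\in[r,1)$ are constants that do not depend on $N$ and may change between lines. By analyticity, the Fourier coefficients of $f_u$ and $f$ are $O(\gamma^{|k|})$, uniformly on compact parameter sets. The same holds for their products, reciprocals, logarithms and parameter derivatives. The spectrum of a symmetric Toeplitz matrix lies between the extremes of its symbol.

We also use the convergence of types theorem [19, Theorem 14.2]. If two deterministic increasing affine normalizations of a sequence of random variables both have nondegenerate limit laws, then these laws differ by an increasing affine map.

### A.1 Localized Matrices

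Call a family of matrices *localized* if $|B_{kl}|\le C\gamma^{|k-l|}$. Along a regular subsequence, say that $B$ converges *locally* if $B_{m+j,m+l}$ converges for all $j,l\in\mathbb I$.

**Lemma A.1.** Products of localized matrices are localized. If $B$ is symmetric and localized and $B\succeq\kappa I$, then $B^{-1}$ is localized. Local limits commute with these two operations.

*Proof.* The claims on products follow from the triangle inequality and dominated convergence.

For the inverse, choose $C$ with $B\preceq CI$ and put $T=I-B/C$. Then $\|T\|\le\varrho<1$. The norm $\sup_k\sum_l|T_{kl}|\gamma^{-|k-l|/2}$ is submultiplicative, and it is bounded by some $C_1$. Hence, for $s\in(0,1)$,
$$|[T^p]_{kl}|\le\min\{\varrho^p,\ C_1^p\gamma^{|k-l|/2}\}\le(\varrho^{1-s}C_1^s)^p\gamma^{s|k-l|/2}.$$
Choose $s$ with $\varrho^{1-s}C_1^s<1$, and sum $B^{-1}=C^{-1}\sum_pT^p$. The series converges uniformly, so local limits can be taken term by term. ∎

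### A.2 Proof of Lemma 1

1\) We may assume $n>\bar n$, so that $\alpha_1^{\bar n/2}\le N^{-5}$. Let $P'$ and $Q'$ be the truncated versions of $P$ and $Q$. On $\Omega$ we have $|P_{kl}|\le CN\alpha_1^{(k+l)/2}$. Each column of $\Phi$ has expected squared norm at most $CN$. Summing over the entries gives, uniformly on $\Omega$,
$$\|Q-Q'\|=O_p(N^{-3}),\qquad\|P\Phi^T\|=O_p(N^{3/2}),\qquad\|(P-P')\Phi^T\|=O_p(N^{-7/2}).$$
Both claims follow, because $Q,Q'\succeq\hat\sigma^2I_N$ and $\|Y\|^2=O_p(N)$. In the rest of the appendix, the order is $\bar n$.

2\) We have $\theta_0-(g_k)_{k\le\bar n}=\Sigma^{-1}w$, where $w_k=\sum_{\bar n<l\le n^\circ}(f_u)_{k-l}g_l$. Now $\|w\|_1\le C\bar n^\nu r^{\bar n}$, and $\Sigma^{-1}$ is localized by Lemma A.1.

3\) Let $\kappa_4$ be the fourth cumulant of $e$, and put $h(k)=0$ for $k<0$. The covariance of $u(t-k)u(t-l)$ and $u(s-k)u(s-l)$ equals
$$(f_u)_{t-s}^2+(f_u)_{t-s+k-l}(f_u)_{t-s-k+l}+\kappa_4\sum_jh(t-k-j)h(t-l-j)h(s-k-j)h(s-l-j).$$
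Its absolute sum over $s$ is bounded uniformly in $t,k,l$. Hence
$${\rm Var}\Big(\sum_{t=1}^Nu(t-k)u(t-l)\Big)\le CN\qquad\text{for all }k,l.\tag{A.1}$$
Thus $\hat\Sigma=\Phi^T\Phi/N$ satisfies $\|\hat\Sigma-\Sigma\|=O_p(\bar n/\sqrt N)$. Together with Assumption 5, this gives the claim on $\hat R$.

Write $Y=\Phi\theta_0+V+\Delta$. By part 2, $\Delta(t)$ is a linear combination of inputs whose coefficients have $\ell^1$ norm $O(\bar n^\nu r^{\bar n})$. By the definition of $\theta_0$, $\mathbb E[\phi(t)\Delta(t)]=0$. Then (A.1) and Minkowski's inequality give
$$\mathbb E\|\Phi^T\Delta\|^2/N\le C\bar n^{2\nu+1}r^{2\bar n}\to0.$$
Therefore $\hat\xi=\hat\Sigma^{-1}\Phi^T(V+\Delta)/\sqrt N$ differs by $o_p(1)$ in norm from $\xi^\circ=\Sigma^{-1}\Phi^TV/\sqrt N$, whose covariance is $R$.

A fixed finite linear combination of the $\xi^\circ_{m+j}$ has the form $N^{-1/2}\sum_tv(t)w^T\phi(t)$, with $w$ deterministic and $\|w\|_1\le C$. The fourth moments of $w^T\phi(t)$ are bounded, so $\max_t|w^T\phi(t)|=O_p(N^{1/4})$. Conditionally on the input, the variance is $\sigma^2w^T\Sigma w+o_p(1)$. Also, $R\to\mathcal R$ locally by Lemma A.1. Lindeberg's theorem, applied conditionally on the input, completes the proof. ∎

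### A.3 The Rescaled Costs

Put $\Lambda={\rm diag}(m^\nu r^{\min(k,m)})$ and $E={\rm diag}(r^{(m-k)_+})$, so that $N^{-1/2}\Lambda^{-1}=\epsilon_NE$. Define
$$\tilde\theta=\Lambda^{-1}\theta_0,\qquad z=\Lambda^{-1}\hat\theta^{\rm LS}=\tilde\theta+\epsilon_NE\hat\xi,\qquad\tilde P=\Lambda^{-1}P\Lambda^{-1},$$
$$S=\tilde P+\epsilon_N^2ERE,\qquad\hat S=\tilde P+\epsilon_N^2E\hat RE.$$
Decompose $Y$ along the range of $\Phi$ and its orthogonal complement. Up to terms free of $\eta$, the truncated cost (3) and the cost (7) then become, respectively,
$$F=z^T\hat S^{-1}z+\log\det\hat S,\qquad\bar F=\tilde\theta^TS^{-1}\tilde\theta+\epsilon_N^2{\rm Tr}(S^{-1}ERE)+\log\det S.$$

By (2) and Lemma 1,
$$|\tilde\theta_k-(k/m)^\nu s_k|\le(k/m)^\nu|\delta_k|+Cr^{\bar n-k}\quad(k\le m),\qquad|\tilde\theta_k|\le Cr^{k-m}\quad(k>m).\tag{A.2}$$
Hence $\tilde\theta$ has bounded entries and is within bounded $\ell^1$ distance of the vector with entries $(k/m)^\nu s_k1_{\{k\le m\}}$.

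The vector $(s_k,\dots,s_{k+J-1})$ is the image of $(\rho_\ell e^{\mathrm i\omega_\ell k})_\ell$ under a fixed invertible Vandermonde matrix. Therefore
$$\max_{0\le j<J}|s_{k+j}|\ge\kappa\qquad\text{for all }k.\tag{A.3}$$

In the coordinates (8),
$$\tilde P_{kl}=e^{a+b(k+l)/(2m)}\,r^{(k-m)_++(l-m)_+}\,f_{k-l}(r^2e^{b/m},\beta).\tag{A.4}$$
Let $\lambda$ range over $\mathcal K=[-C_1,C_1]^2\times\Omega_\beta$, for any fixed $C_1$, and write $\partial_i=\partial/\partial\lambda_i$. Since $\bar n=O(m)$, the entries of $\tilde P$ and of its first two derivatives are bounded by $C\gamma^{|k-l|+(k-m)_+}$. Moreover,
$$S\succeq\kappa\,{\rm diag}\big(r^{2(k-m)_+}+\epsilon_N^2r^{2(m-k)_+}\big)\succeq\kappa r^2I,$$
because $\epsilon_N>r$ whenever indices $k>m$ exist. Hence $S^{-1}$ is localized. With $M_i=S^{-1}(\partial_i\tilde P)S^{-1}$, differentiation gives
$$\partial_i\bar F={\rm Tr}(M_i\tilde P)-\tilde\theta^TM_i\tilde\theta.\tag{A.5}$$

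If $\bar n=m$, the next two lemmas and their proofs remain valid with $\epsilon_N$ replaced by zero and $c>0$.

**Lemma A.2.** Uniformly on $\mathcal K$, $\nabla\bar F=m\nabla W+O(1)$ and $\nabla^2\bar F=m\nabla^2W+O(1)$.

*Proof.* Let $|B|_1=\sum_{k,l}|B_{kl}|$, and write $B\equiv B'$ if $|B-B'|_1=O(1)$ uniformly on $\mathcal K$. This relation is preserved under multiplication by localized matrices. If $B\equiv B'$, their traces differ by $O(1)$, and so do their quadratic forms at $\tilde\theta$.

A *symbol* is a function $\varphi(x,\omega)$, $x\in[0,1]$, that is even and periodic in $\omega$ and jointly analytic in $(x,\omega,\lambda)$. Put
$$T(\varphi)_{kl}=\varphi_{k-l}(k/m)\,1_{\{k,l\le m\}}.$$
For two symbols and $k,l\le m$, the $(k,l)$ entry of $T(\varphi)T(\tilde\varphi)-T(\varphi\tilde\varphi)$ is bounded by
$$C\sum_{j\in\mathbb Z}\gamma^{|k-j|+|j-l|}\Big(\frac{|k-j|}m+1_{\{j\notin[1,m]\}}\Big).$$
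The sum of this bound over $k,l\le m$ is $O(1)$. Hence $T(\varphi)T(\tilde\varphi)\equiv T(\varphi\tilde\varphi)$.

Let $\psi(x,\omega)=e^{a+bx}f(\omega;r^2,\beta)$. By (A.4), the entries of $\tilde P-T(\psi)$ are $O(\gamma^{|k-l|}/m)$ for $k,l\le m$, and $O(\gamma^{|k-l|}r^{\max(k,l)-m})$ otherwise. Thus $\tilde P\equiv T(\psi)$. The same bounds hold for the first two derivatives in $\lambda$.

Also, $ET(\varphi)\equiv0\equiv T(\varphi)E$. It follows that $ST(\varphi/\psi)\equiv T(\varphi)\equiv T(\varphi/\psi)S$, and therefore
$$S^{-1}T(\varphi)\equiv T(\varphi/\psi)\equiv T(\varphi)S^{-1}.$$
Consequently,
$$M_i\equiv T(\partial_i\psi/\psi^2),\qquad M_i\tilde P\equiv T(\partial_i\psi/\psi).$$
Using $\partial_jS^{-1}=-M_j$ and the same rules, these two relations also hold after applying $\partial_j$ to both sides.

It remains to evaluate traces and quadratic forms. A Riemann sum gives
$${\rm Tr}\,T(\varphi)=m\int_0^1\varphi_0(x)\,dx+O(1).$$
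In $\tilde\theta^TT(\varphi)\tilde\theta$, substitute (A.2), replace $(l/m)^\nu$ by $(k/m)^\nu$, and extend the sum over $l$ to $\mathbb Z$. Each step costs $O(1)$, and the result is
$$\sum_{\ell,\ell'}\overline{\rho_{\ell'}}\rho_\ell\sum_{k=1}^m(k/m)^{2\nu}\varphi(k/m,\omega_\ell)\,e^{\mathrm i(\omega_\ell-\omega_{\ell'})k}.$$
The terms with $\ell\ne\ell'$ are $O(1)$ by summation by parts. Hence
$$\tilde\theta^TT(\varphi)\tilde\theta=m\sum_\ell|\rho_\ell|^2\int_0^1x^{2\nu}\varphi(x,\omega_\ell)\,dx+O(1).$$
Insert these formulas into (A.5) and its derivative. The lemma follows, because
$$W=\int_0^1\Big[(\log\psi)_0(x)+x^{2\nu}\sum_\ell\frac{|\rho_\ell|^2}{\psi(x,\omega_\ell)}\Big]dx.\qquad∎$$

The costs are not convex, so we also need a bound that is valid on all of $\Omega$.

**Lemma A.3.** For every $C_0$ there is a $C_1$ such that the following holds for large $N$. Let $\eta\in\Omega$, $C_0^{-1}I\preceq R'\preceq C_0I$ and $S'=\tilde P(\eta)+\epsilon_N^2ER'E$. Let $z'$ satisfy $|z'_k-\tilde\theta_k|\le C_0r^{(m-k)/2}$ for $k\le m$. If
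$$z'^TS'^{-1}z'+\log\det S'\le C_0m,$$
then $c>0$ and $|a|+|b|\le C_1$.

*Proof.* Define $w_k$ by $e^{w_k}=c\alpha^k/\Lambda_{kk}^2+\epsilon_N^2E_{kk}^2$. Uniformly on $\Omega$, the matrix $S'$ lies between two positive multiples of ${\rm diag}(e^{w_k})$, and $|w_{k+1}-w_k|\le C$. For $k>m$ we have $w_k\ge2\log r$. Since $\bar n=O(m)$, the hypothesis implies
$$\sum_{k\le m}\big(\kappa z_k'^2e^{-w_k}+w_k\big)\le Cm.\tag{A.6}$$

By (A.2) and $m/k\le1+m-k$,
$$|(m/k)^\nu z_k'-s_k|\le|\delta_k|+C(1+m-k)^\nu r^{(m-k)/2}.$$
The right side is small once both $k$ and $m-k$ exceed a large constant. By (A.3), there is therefore a constant $J_1$ such that any $J_1$ consecutive indices in $[1,m]$ include an index $k$ with $z_k'^2\ge\kappa(k/m)^{2\nu}$.

Partition $[1,m]$ into blocks of length between $J_1$ and $2J_1$, and choose such an index $k$ in each block $B$. Since $w_l$ varies by at most $C$ within a block,
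$$\sum_{l\in B}\big(\kappa z_l'^2e^{-w_l}+w_l-|w_l|\big)\ge\kappa(k/m)^{2\nu}e^{-w_k}-C(w_k)_--C\ge-C\Big(1+\log\frac mk\Big).$$
The last step minimizes over $w_k$. Sum over the blocks and use $\sum_{k\le m}\log(m/k)\le m$. Together with (A.6), this gives $\sum_{k\le m}|w_k|\le Cm$.

Hence there are $k_1\le m/6$ and $k_2\in[m/3,m/2]$ with $|w_{k_1}|,|w_{k_2}|\le C$. At these indices, $\epsilon_N^2E_{kk}^2\le r^m\to0$. So $c>0$, and both $a+bk_1/m$ and $a+bk_2/m$ are bounded. This bounds $a$ and $b$. ∎

### A.4 Proof of Theorem 1

*Step 1: the random part of the score.* Work on a fixed $\mathcal K$. By Lemma 1, $\|z\|^2=O_p(m)$ and $\|\hat S^{-1}-S^{-1}\|=o_p(\epsilon_N^2/m)$ uniformly.

The first two derivatives of $F$ are finite sums of terms $z^T\Pi z$ and ${\rm Tr}\,\Pi$, where $\Pi$ is a product of $\hat S^{-1}$ and derivatives of $\tilde P$. Replacing $\hat S$ by $S$ thus changes them by $o_p(\epsilon_N^2)$. Expanding $z=\tilde\theta+\epsilon_NE\hat\xi$ gives
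$$\partial_iF=\partial_i\bar F-\epsilon_NZ_{N,i}+o_p(\epsilon_N^2),\qquad\partial_j\partial_iF=\partial_j\partial_i\bar F-\epsilon_N\partial_jZ_{N,i}+o_p(\epsilon_N^2),\tag{A.7}$$
where
$$Z_{N,i}(\lambda)=2\tilde\theta^TM_iE\hat\xi+\epsilon_N\big[\hat\xi^TEM_iE\hat\xi-{\rm Tr}(EM_iER)\big].$$

A bound of the form $C\gamma^{|k-l|+(k-m)_+}$ is preserved, with a larger $\gamma$, under multiplication by localized matrices on either side. It therefore holds for $M=M_i$ and for $M=\partial_jM_i$. For these matrices, we obtain
$$|[EM\tilde\theta]_k|\le C\gamma^{|k-m|},\qquad|[EME]_{kl}|\le C\gamma^{(|k-m|+|l-m|)/2}.\tag{A.8}$$
By Lemma 1, $\Theta_N=\sum_k\gamma^{|k-m|/2}|\hat\xi_k|=O_p(1)$. By (A.8), both $Z_{N,i}$ and $\partial_jZ_{N,i}$ are bounded on $\mathcal K$ by $C(1+\Theta_N)^2$. Lemma A.2 now yields, uniformly on $\mathcal K$,
$$\nabla F=m\nabla W+O_p(1),\qquad\nabla^2F=m\nabla^2W+O_p(1).\tag{A.9}$$

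*Step 2: consistency.* Let $\check\eta$ minimize $F$ over $\Omega$. By Lemma 1, $F(\hat\eta)\le F(\check\eta)+O_p(N^{-2})$. The point $\lambda^*$ is feasible for large $N$, and $F=O_p(m)$ there. Also, $|z_k-\tilde\theta_k|\le\Theta_Nr^{(m-k)/2}$ for $k\le m$. Lemma A.3 therefore shows that the coordinates $\hat\lambda$ and $\check\lambda$ are tight.

Integrating (A.9) along segments gives
$$m^{-1}[F(\lambda)-F(\lambda^*)]\to W(\lambda)-W(\lambda^*)$$
in probability, uniformly on each $\mathcal K$ containing $\lambda^*$. As $\lambda^*$ is the unique minimizer of $W$, both $\hat\lambda$ and $\check\lambda$ converge to it in probability. The same argument applies to $\bar F$, whose trace term is nonnegative. It gives $\lambda_N\to\lambda^*$ for any choice of minimizers.

On a small ball around $\lambda^*$, we have $\nabla^2\bar F\succeq\kappa mI$. Hence $\lambda_N$ is unique. Since $\nabla\bar F(\lambda^*)=O(1)$, we get $\lambda_N-\lambda^*=O(1/m)$. This proves part 1.

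On the same ball, $\nabla^2F\succeq\kappa mI$ with probability tending to one. Thus $\hat\lambda-\check\lambda=O_p(1/N)$. This is $o_p(\epsilon_N/m)$, because $\epsilon_N\ge\kappa N^{-1/2}$.

*Step 3: the limit.* By the integral form of Taylor's formula, (A.7), (A.9) and $\nabla\bar F(\lambda_N)=0$,
$$0=\nabla F(\check\lambda)=-\epsilon_NZ_N(\lambda_N)+o_p(\epsilon_N)+m(A+o_p(1))(\check\lambda-\lambda_N).$$
Linearizing (8), we obtain
$$D_N(\hat\eta-\eta_N)=\frac m{\epsilon_N}(\hat\lambda-\lambda_N)+o_p(1)=A^{-1}Z_N(\lambda_N)+o_p(1).\tag{A.10}$$

Take a regular subsequence. By (A.4), $\tilde P(\lambda_N)\to\mathcal P$ and $\partial_i\tilde P(\lambda_N)\to\mathcal P_i$ locally. For the derivative in $b$, this uses $(k+l)/(2m)\to1$ near $k=l=m$. The lower bound on $S$ passes to $\mathcal S$, and Lemma A.1 gives $M_i\to\mathcal M_i$ locally.

By dominated convergence, the coefficients of $Z_{N,i}(\lambda_N)$, as a polynomial in $(\hat\xi_{m+j})_j$, converge to those of $Z_i$. By (A.8), the terms involving an index with $|j|>j_0$ are negligible in probability as $j_0\to\infty$, uniformly in large $N$. The same bound gives the absolute convergence in (10). The remaining terms converge in distribution by Lemma 1. Hence $Z_N(\lambda_N)\overset d\to Z$.

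At $\lambda^*$ we have $e^{-a}G\Psi=1$ and $G'/G=-1/2$. The first two rows of $A$ are therefore
$$\big(1,\ \tfrac12,\ -\nabla^T\log\Psi\big),\qquad\big(\tfrac12,\ \varkappa+\tfrac14,\ -\tfrac12\nabla^T\log\Psi\big).$$
The second row minus half of the first is $(0,\varkappa,0)$. So $\varkappa[A^{-1}Z]_2=Z_2-Z_1/2=Z_1/2$. This proves part 2.

*Step 4: the shape of the limit.* Suppose $\varepsilon=0$. Then $Z$ is linear in $\xi$, and $Z_1=2\mu^T\mathcal P^{-1}\mathcal E\xi$. By (A.2) and (A.3), $\mu$ is a nonzero bounded sequence. Since $\mathcal P$ and $\mathcal P^{-1}$ are localized, $\mathcal P(\mathcal P^{-1}\mu)=\mu$. Hence $\mathcal E\mathcal P^{-1}\mu$ is a nonzero element of $\ell^2(\mathbb I)$, and ${\rm Var}\,Z_1>0$.

Suppose $\varepsilon>0$. The operator $\varepsilon\mathcal R^{1/2}\mathcal E\mathcal M_1\mathcal E\mathcal R^{1/2}$ is positive semidefinite and nonzero. It is of trace class by (A.8). Let $\upsilon_k\ge0$ be its eigenvalues. In its eigenbasis, $Z_1$ has the law of $\sum_k[\upsilon_k(\zeta_k^2-1)+2\upsilon_k'\zeta_k]$, with $\zeta_k$ i.i.d. $\mathcal N(0,1)$ and $\upsilon'\in\ell^2$. Thus
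$$\mathbb EZ_1^2=\sum_k(2\upsilon_k^2+4\upsilon_k'^2)>0,\qquad\mathbb EZ_1^3=\sum_k(8\upsilon_k^3+24\upsilon_k\upsilon_k'^2)>0.\tag{A.11}$$
This proves part 3. ∎

### A.5 Proof of Corollary 1

1\) By (6), $\epsilon_N\to0$, so $n=\bar n=m$ for large $N$. Up to a constant, $W_{\rm b}$ is $\bar F$ with $\epsilon_N$ replaced by zero. It attains its minimum, since it tends to infinity as $c\to0$. By Lemmas A.2 and A.3 and the argument of Step 2, its minimizer is unique and interior, with coordinates $\lambda_{\rm b}\to\lambda^*$. Its Hessian in $\lambda$ at that point is $m(A+o(1))$.

Let $M_i^0=\tilde P^{-1}(\partial_i\tilde P)\tilde P^{-1}$. Since $\bar n=m$, we have $|ERE|_1\le C$. The identity
$$S^{-1}-\tilde P^{-1}=-\epsilon_N^2S^{-1}ERE\tilde P^{-1}$$
then gives $|M_i-M_i^0|_1=O(\epsilon_N^2)$. By (A.5), $\nabla\bar F(\lambda_{\rm b})=O(\epsilon_N^2)$. Hence $\lambda_{\rm b}-\lambda_N=O(\epsilon_N^2/m)$, and $\eta_N$ may be replaced by $\eta_{\rm b}^*$ in (11).

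At a stationary point, $V_{\rm b}$ transforms as a covariance matrix under a change of coordinates. In the coordinates $\lambda$, the $i$th row of $B_{\rm b}/\sqrt N$ is $-\epsilon_N\tilde\theta^TM_i^0E$. Along a regular subsequence, (A.8) and local convergence therefore give
$$\frac{D_NV_{\rm b}D_N}N\to A^{-1}\big[4\mu^T\mathcal M_i\mathcal E\mathcal R\mathcal E\mathcal M_j\mu\big]_{i,j}A^{-1}.$$
This is the covariance of the Gaussian vector $A^{-1}Z$, and its $(2,2)$ entry is positive. Both claims follow, because every subsequence contains a regular one.

2\) By (6), there is a regular subsequence with $\varepsilon>0$. Along it, (11) gives a nondegenerate non-Gaussian limit for $\hat\alpha$. The convergence of types theorem excludes a Gaussian limit under any other normalization. ∎

### A.6 Proof of Proposition 1

By Lemma 1, we may use the truncated kernel. Then
$$\hat\theta^{\rm R}=\hat\theta^{\rm LS}-N^{-1}\hat R(P+\hat R/N)^{-1}\hat\theta^{\rm LS},\qquad\sqrt N(\hat\theta^{\rm R}(\hat\eta)-\theta_0)=\hat\xi-\epsilon_N\hat RE\hat S(\hat\lambda)^{-1}z .$$
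Replace $\hat R$ by $R$ and $\hat S(\hat\lambda)$ by $S(\lambda_N)$. The matrix multiplying $z$ changes by $O_p(1/m)$ in norm, and $\|z\|=O_p(\sqrt m)$. The error is thus $o_p(1)$.

The matrix $RES(\lambda_N)^{-1}$ is localized and converges locally to $\mathcal R\mathcal E\mathcal S^{-1}$. The truncation argument of Step 3 gives (12).

Let $\varepsilon>0$. The mean is nonzero, because $\mu\ne0$ and $\mathcal R$, $\mathcal E$ and $\mathcal S^{-1}$ are injective on bounded sequences. The covariance is $\mathcal R^{1/2}(I-B)^2\mathcal R^{1/2}$, where $B=\varepsilon^2\mathcal R^{1/2}\mathcal E\mathcal S^{-1}\mathcal E\mathcal R^{1/2}\ne0$. Since $\mathcal S\succeq\varepsilon^2\mathcal E\mathcal R\mathcal E$, we have $0\preceq B\preceq I$, which gives the last claim. ∎

### A.7 Proof of Theorem 2

It suffices to show that the two sides of (14) have the same limit along each regular subsequence on which all $e^{\mathrm i\omega_\ell m}$ converge. By (6), $\mathbb I=\mathbb Z$ and $\varepsilon\ge r$. The matrix $\mathcal R$ is then doubly infinite Toeplitz with symbol $\sigma^2/f_u$.

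Denote the limits of $s_{m+j}$, $\bar s_{m+j}$ and $p_{m+j}$ by $s_j^\infty$, $\bar s_j^\infty$ and $p_j^\infty$. By (2), (5) and Lemma 1,
$$\mu_j=r^{j_+}s_j^\infty,\qquad p_j^\infty=\tau_*\varepsilon^{-2}r^{2j}.$$

*Step 1: the function $\chi$.* Let $t_k$ be the coefficient of $z^k$ in the sum in (13). It is real. For $k>0$, we have $t_k=O(\gamma^k)$ and $t_{-k}=O((r\gamma)^k)$. Hence $\chi$ and $1/\chi$ are analytic on a neighborhood of the annulus $r\le|z|\le1$.

The Fourier coefficients in (13) are even in $k$, so direct substitution gives, for $k\ne0$,
$$t_k+t_{-k}=(\log f_u)_k,\qquad r^kt_k+r^{-k}t_{-k}=-(\log\bar f)_k .$$
The left sides are the Fourier coefficients of $\log|\chi|^2$ on the two boundary circles. Therefore
$$|\chi(e^{\mathrm i\omega})|^2\,\frac{\sigma^2}{f_u(\omega)}=1,\qquad|\chi(re^{\mathrm i\omega})|^2\,\bar f(\omega)=\tau_*.\tag{A.12}$$

*Step 2: diagonalization.* Write $\chi(z)=\sum_k\chi_kz^k$, and put $U=[\chi_{l-j}]_{j,l}$ and $U_r=[\chi_{l-j}r^{l-j}]_{j,l}$. By (A.12),
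$$U\mathcal RU^T=I,\qquad U_r[\bar f_{j-l}]U_r^T=\tau_*I.$$
Let $\mathcal E_+={\rm diag}(r^{j_+})$ and $\mathcal T=[\chi_{l-j}\,r^{j_--l_-}]_{j,l}$. Comparing entries gives
$$\mathcal T\mathcal E=\mathcal EU,\qquad\mathcal T\mathcal E_+=\mathcal E_+U_r .$$
The number $j_--l_-$ lies between $0$ and $l-j$. Hence
$$|\mathcal T_{jl}|\le|\chi_{l-j}|\max(1,r^{l-j})\le C\gamma^{|j-l|}.$$
The same construction with $1/\chi$ gives a localized inverse of $\mathcal T$. We obtain
$$\mathcal T\mathcal P\mathcal T^T=\tau_*\mathcal E_+^2={\rm diag}(\varepsilon^2r^{2j_-}p_j^\infty),\qquad\mathcal T\mathcal S\mathcal T^T={\rm diag}\big(\varepsilon^2r^{2j_-}(1+p_j^\infty)\big).$$
It follows that
$$\mathcal M_1=\mathcal T^T\,{\rm diag}\Big(\frac{p_j^\infty}{\varepsilon^2r^{2j_-}(1+p_j^\infty)^2}\Big)\,\mathcal T,$$
where the diagonal factor is bounded.

*Step 3: evaluation of $Z_1$.* The sequence $\zeta=U\xi$ is i.i.d. $\mathcal N(0,1)$, and $\mathcal T\mathcal E\xi=\mathcal E\zeta$. The operator $U_r$ multiplies the sequence $(e^{\mathrm i\omega j})_j$ by $\chi(re^{\mathrm i\omega})$. Hence
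$$[\mathcal T\mu]_j=r^{j_+}\sqrt{\tau_*}\,\bar s_j^\infty=\varepsilon r^{j_-}\sqrt{p_j^\infty}\,\bar s_j^\infty .$$
Substitute these expressions into (10). All rearrangements are justified by absolute convergence, and we find
$$\varepsilon Z_1=\sum_{j\in\mathbb Z}\frac{p_j^\infty}{(1+p_j^\infty)^2}\Big(\zeta_j^2-1+2\sqrt{p_j^\infty}\,\bar s_j^\infty\zeta_j\Big).\tag{A.13}$$
By (11), the left side of (14) converges in distribution to $\varepsilon Z_1/(2\varkappa)$. On the right side, put $k=m+j$. The coefficients converge to those in (A.13) and are $O(r^{|j|})$, so the right side has the same limit. ∎

### A.8 Proof of Corollary 2

Here $b^*=0$ and $e^{a^*}=\rho_1^2/f(\omega_1;r^2)$, so $\bar f(\omega_1)=\rho_1^2$. By (A.12), $\bar s_k=\pm1$, and these signs can be absorbed into the $\zeta_k$. Moreover,
$$A=\begin{bmatrix}1&1/2\\1/2&1/3\end{bmatrix},\qquad A^{-1}\begin{bmatrix}1\\1\end{bmatrix}=\begin{bmatrix}-2\\6\end{bmatrix}.$$
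Theorem 1 and (A.13) now give (15) and the bound on $\alpha_N$.

Modulo $\log r^{-2}$, every value is a limit point of $\log N$. So every $6X(\tau)$, $\tau>0$, is a subsequential limit of $m^2(\hat\alpha/\alpha_N-1)$. Suppose that some normalization of $\hat\alpha$ had a nondegenerate limit. By convergence of types, the skewness of $X(\tau)$ would then be constant in $\tau$.

With $x_k=\tau r^{2k}$, formula (A.11) gives the second and third moments of $X(\tau)$ as
$$\mathsf m_2(\tau)=\sum_k\frac{x_k^2(2+4x_k)}{(1+x_k)^4},\qquad\mathsf m_3(\tau)=\sum_k\frac{x_k^3(8+24x_k)}{(1+x_k)^6}.$$
Both series are meromorphic on $\mathbb C\setminus\{0\}$, so $\mathsf m_3^2/\mathsf m_2^3$ would be constant there. Near $\tau=-1$, only the terms with $k=0$ are singular. Hence
$$\frac{\mathsf m_3(\tau)^2}{\mathsf m_2(\tau)^3}=\frac{(8+24\tau)^2}{(2+4\tau)^3}+O\big((1+\tau)^4\big).$$
The logarithmic derivative of the right side at $\tau=-1$ equals $3$, which is a contradiction. ∎

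## References

[1] Y. Ju, B. Mu, L. Ljung, and T. Chen. Asymptotic theory for regularized system identification Part I: Empirical Bayes hyper-parameter estimator. arXiv:2209.12231, 2022.

[2] G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46(1):81–93, 2010.

[3] T. Chen, H. Ohlsson, and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes – revisited. *Automatica*, 48(8):1525–1535, 2012.

[4] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao, and L. Ljung. Kernel methods in system identification, machine learning and function estimation: A survey. *Automatica*, 50(3):657–682, 2014.

[5] G. Pillonetto and A. Chiuso. Tuning complexity in regularized kernel-based regression and linear system identification: The robustness of the marginal likelihood estimator. *Automatica*, 58:106–117, 2015.

[6] B. Mu, T. Chen, and L. Ljung. On asymptotic properties of hyperparameter estimators for kernel-based regularization methods. *Automatica*, 94:381–395, 2018.

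[7] Y. Ju, T. Chen, B. Mu, and L. Ljung. On convergence in distribution of Stein's unbiased risk hyper-parameter estimator for regularized system identification. In *Proc. 41st Chinese Control Conference*, pages 1491–1496, 2022.

[8] Y. Ju, B. Wahlberg, and H. Hjalmarsson. Excess mean squared error of empirical Bayes estimators. arXiv:2503.11863, 2025.

[9] Y. Ju, Y. Wang, J. He, B. Wahlberg, and H. Hjalmarsson. Bayes estimators with performance comparable to empirical Bayes estimators and improved local robustness. arXiv:2609.06696, 2026.

[10] B. T. Knapik, B. T. Szabó, A. W. van der Vaart, and J. H. van Zanten. Bayes procedures for adaptive inference in inverse problems for the white noise model. arXiv:1209.3628, 2012.

[11] J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. arXiv:1504.04814, 2015.

[12] A. Hadji and B. Szabó. Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? arXiv:1904.01383, 2019.

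[13] A. Qaqish, S. Banerjee, and D. Li. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.

[14] T. Chen. On kernel design for regularized LTI system identification. *Automatica*, 90:109–122, 2018.

[15] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7(5):461–476, 1990.

[16] M. Kac, W. L. Murdock, and G. Szegő. On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.*, 2:767–800, 1953.

[17] R. Dahlhaus. On the Kullback–Leibler information divergence of locally stationary processes. *Stochastic Process. Appl.*, 62:139–168, 1996.

[18] A. L. Levin and E. B. Saff. Szegő type asymptotics for minimal Blaschke products. In *Progress in Approximation Theory*. Springer, 1992.

[19] P. Billingsley. *Probability and Measure*, 3rd edition. Wiley, 1995.
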